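# On the separability assumption in the uniform law of large numbers for random sets and subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Terán's uniform law of large numbers for random upper semicontinuous multifunctions assumes an essentially separable range. We study how far that assumption can be relaxed, for multifunctions whose graph is a random compact set. Every bounded one which violates it has an isometric copy, the subdifferential of a random convex function on the plane, for which the law fails. However, under the usual integrability condition, the law holds if the separability character of the range is below the least size of a set without strong measure zero. We construct a counterexample whose character is the least size of a set of positive Hausdorff dimension, and prove that this is optimal when non-separability is witnessed at polynomial rates. Whether character $\aleph_1$ suffices, on arbitrary probability spaces, is independent of ZFC.

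*Keywords:* Hausdorff dimension. Separability character. Strong measure zero. Subdifferential. Uniform Strong Law of Large Numbers.

## 1 Introduction

Terán [11] proved that averages of pairwise independent copies of an integrably bounded upper semicontinuous (u.s.c.) multifunction converge in the Hausdorff metric, uniformly over a compact parameter space, provided the range is essentially separable. This removed the enlargements in a law of Shapiro and Xu [9], who were studying stationary points in non-smooth stochastic optimization. A footnote in [11] bounds the separability character of the space of multifunctions and deduces, under a set-theoretical hypothesis, that the proviso is automatic for Borel functions.

Subdifferentials need not be Borel functions into that space, and Tian and Royset [12] have shown that the law can fail for them, even for convex functions of two variables. In [13] they obtain positive results under either separability in the Lipschitz norm or a definability condition. These papers leave two questions. Can separability be replaced by a weaker condition on the metric structure of the range? And how small can the range of a counterexample be?

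We work with multifunctions whose graph is a random compact set. For bounded ones, the first answer is negative: each non-separable range is isometric to that of a counterexample (Theorem 9).

For the second question, let $\mathfrak l$ be the least essential separability character of the range of a counterexample, on any probability space. Elementary arguments place $\mathfrak l$ between the additivity of Lebesgue measure and the least size of a non-null set. We prove

$$\operatorname{non}(\mathcal{SN})\le\mathfrak l\le\operatorname{non}(\mathrm{HDZ}),$$

where the bounds are the least sizes of a set without strong measure zero and of a set of positive Hausdorff dimension. Each is, consistently, a strict improvement. The upper bound is exact among multifunctions whose non-separability is witnessed at polynomial rates (Theorem 11). Without that restriction, we do not determine $\mathfrak l$. Characters strictly between $\aleph_0$ and $\mathfrak c$ occur only on non-standard probability spaces (Remark 2).

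The main work is Theorem 6. It also shows that the least size of a non-null set for the $s$-dimensional Hausdorff measure on the line is the same for all $s\in(0,1)$. Those cardinals were studied in [5, 10]; we have not seen their equality stated before.

## 2 Small sets of real numbers

A set $A\subset\mathbf R$ has *strong measure zero* if, for every sequence of numbers $\varepsilon_k>0$, it is covered by intervals of lengths $\varepsilon_k$. We write $\operatorname{non}(\mathcal{SN})$, $\operatorname{non}(\mathrm{HDZ})$ and $\operatorname{non}(\mathcal N)$ for the least cardinality of a set of reals which fails, respectively, to have strong measure zero, Hausdorff dimension zero, and Lebesgue measure zero. Binary expansion preserves Hausdorff dimension, so for dimension one may use the Cantor space $2^{\mathbf N}$, where cylinders of length $n$ have diameter $2^{-n}$.

Further, $\operatorname{add}(\mathcal N)$ is the least number of null sets with non-null union, and $\operatorname{cov}(\mathcal M)$ is the least number of meagre sets covering $\mathbf R$. One has (see [1])

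$$\aleph_1\le\operatorname{add}(\mathcal N)\le\operatorname{cov}(\mathcal M)\le\operatorname{non}(\mathcal{SN})\le\operatorname{non}(\mathrm{HDZ})\le\operatorname{non}(\mathcal N)\le\mathfrak c.$$

We will quote the following results.

**Theorem 1.** *If ZFC is consistent, so is each of the following:*

- *(a)* $\operatorname{add}(\mathcal N)=\aleph_1<\operatorname{cov}(\mathcal M)$ *(the Cohen model [1]);*
- *(b)* $\operatorname{cov}(\mathcal M)=\aleph_1<\operatorname{non}(\mathcal{SN})$ *[3];*
- *(c)* $\operatorname{non}(\mathrm{HDZ})=\aleph_1<\operatorname{non}(\mathcal N)$ *(the Mathias model; see [5, Theorem 5.1 and its proof], and also [10]).*

## 3 Preliminaries

Let $\mathcal X$ be a compact metric space. We denote by $\mathcal U$ the space of u.s.c. multifunctions from $\mathcal X$ to the non-empty compact subsets of $\mathbf R^d$, with the metric

$$H(u,v)=\sup_{x\in\mathcal X}d_H(u(x),v(x)).$$

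A *random u.s.c. multifunction* will be a mapping $X$ from a probability space $(\Omega,\mathcal A,P)$ to $\mathcal U$ whose graph is a random compact subset of $\mathcal X\times\mathbf R^d$. Distributions and independence refer to graphs. This is more than the measurability at each fixed $x$ required in [11]. On a complete probability space it holds for Clarke generalized gradients of locally Lipschitz Carathéodory functions, by joint measurability and the projection theorem.

We call $X$ *bounded* if $H(X,0)$ is bounded, and *integrably bounded* if $H(X,0)$ is integrable.

For a mapping $X$ from $\Omega$ to a metric space, let $\chi(X)$ be the least infinite cardinal $\theta$ such that, for some null set $N$, the set $X(\Omega\setminus N)$ has a dense subset of cardinality at most $\theta$. Thus the range is essentially separable when $\chi(X)=\aleph_0$.

Given copies $X_i$ of $X$, set $S_n(x)=n^{-1}\sum_{i\le n}X_i(x)$ and $\mathcal E(x)=E\operatorname{co}X(x)$.

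**Theorem 2** ([11, Theorem 4]). *If $X$ is integrably bounded, $\chi(X)=\aleph_0$, and the $X_i$ are pairwise independent and distributed as $X$, then*

$$\sup_{x\in\mathcal X}d_H(S_n(x),\mathcal E(x))\to0\quad\text{almost surely.}\tag{1}$$

A mapping $a:\Omega\to\ell^\infty$ will be called *measurable* if its coordinates are. Then $\|a-y\|$ is measurable for each $y\in\ell^\infty$. We write $\|y\|_m=\max_{j\le m}|y_j|$.

**Lemma 3.** *There is an isometry $J:\mathcal U\to\ell^\infty$, with $J0=0$, such that $JX$ is measurable for every random u.s.c. multifunction $X$.*

*Proof.* Let $V$ range over the closed balls of $\mathcal X$ with positive rational radius and centre in a fixed countable dense set. Put $u(V)=\bigcup_{x\in V}u(x)$, a compact set. Clearly $d_H(u(V),v(V))\le H(u,v)$. By upper semicontinuity, $u(V)\to u(x)$ as $V\ni x$ shrinks to $x$. Therefore $H(u,v)=\sup_Vd_H(u(V),v(V))$.

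Take as coordinates of $Ju$ the numbers $\operatorname{dist}(z,u(V))-|z|$, with $z\in\mathbf Q^d$. They vanish for $u=0$ and define an isometry. They are measurable, because $\operatorname{dist}(z,u(V))\le t$ says that the graph of $u$ meets a given compact set. $\square$

In particular, closed separable subsets of $\mathcal U$ are measurable. So in Theorem 2 all the $X_i$ lie almost surely in the same separable set, as the proof in [11] requires.

**Lemma 4.** *Let $a:\Omega\to\ell^\infty$ be measurable with $\chi(a)>\aleph_0$. There exist $r>0$ and an event $C$, with $P(C)>0$, such that $a$ is bounded on $C$ and*

$$P(C\cap\{\|a-y\|\le r\})=0\quad\text{for all }y\in\ell^\infty.$$

*Proof.* Among the countable unions of closed balls of radius $1/k$, choose one, $W_k$, maximizing $P(a\in W_k)$. As $\bigcap_kW_k$ is separable, $P(a\in W_k)<1$ for some $k$. By maximality, $r=1/k$ and $C=\{a\notin W_k,\ \|a\|\le R\}$ will do for large $R$. $\square$

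## 4 The space of binary sequences

Let $\lambda$ be the coin-tossing measure on $2^{\mathbf N}$. We write $y|n$ for the first $n$ digits of $y$, and $\operatorname{ham}$ for the Hamming distance. Consider the non-separable metric

$$\Delta(y,z)=\sup_{n\ge1}n^{-1}\operatorname{ham}(y|n,z|n).$$

Our aim is to find how many points are needed to approximate, in this metric, a set of outer measure one. Compactness and Hausdorff dimension will always refer to the usual metric of $2^{\mathbf N}$.

For $\beta\in(0,1)$, call $Y\subset2^{\mathbf N}$ *$\beta$-small* if there are sets $T_n\subset\{0,1\}^n$, with $|T_n|\le2^{n^\beta}$, such that each $y\in Y$ has $y|n\in T_n$ for infinitely many $n$. Such a set has Hausdorff dimension zero, since $\sum_n2^{n^\beta-sn}<\infty$ for all $s>0$.

Divide $\mathbf N$ into consecutive blocks, the $m$-th having length $4^m$, and put

$$L_0=0,\qquad L_m=4+\dots+4^m,\qquad M_m=2^{m^2}.$$

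A set $S\subset\{0,1\}^{L_m}$ is *thin* if, for each string of length $L_{m-1}$, at most a proportion $4^{-2^m}$ of its extensions to length $L_m$ belong to $S$.

The next lemma is a random construction of a condenser for block sources in the sense of Chor and Goldreich [2]; see [4] for such condensers. Zimand [14] used two independent sequences in a related way, to increase effective dimension.

**Lemma 5.** *There is a mapping $\Gamma:2^{\mathbf N}\times2^{\mathbf N}\to2^{\mathbf N}$ with the following property. Suppose that $Y$ is not $\beta$-small, for some $\beta\in(0,1)$, and that $S_m\subset\{0,1\}^{L_m}$ is thin for all large $m$. Then there are $p,q\in Y$ such that $\Gamma(p,q)|L_m\notin S_m$ for all large $m$.*

*Proof.* The $m$-th block of $\Gamma(p,q)$ will be $E_m(p|M_m,q|2^m)$, for a function

$$E_m:\{0,1\}^{M_m}\times\{0,1\}^{2^m}\to\{0,1\}^{4^m}.$$

Then $\Gamma(p,q)|L_m$ is a function $\Gamma_m$ of $(p|M_m,q|2^m)$. Call a string $p'$ of length $M_m$ *exceptional* for $S\subset\{0,1\}^{L_m}$ if $\Gamma_m(p',q')\in S$ for at least $M_m+2$ strings $q'$.

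(a) *The $E_m$ can be chosen so that every thin $S\subset\{0,1\}^{L_m}$ has fewer than $2^{L_m}$ exceptional strings.* Suppose that $E_1,\dots,E_{m-1}$ have been fixed, and write $M=M_m$, $R=2^{L_m}$. Choose the values of $E_m$ independently and uniformly.

For a thin $S$, the events $\{\Gamma_m(p',q')\in S\}$ are independent, each with probability at most $4^{-2^m}$. So a given $p'$ is exceptional with probability at most

$$\big(2^{2^m}\,4^{-2^m}\big)^{M+2}\le2^{-M-2},$$

independently for different $p'$. The probability of having at least $R$ exceptional strings is then at most $2^{MR}2^{-(M+2)R}=2^{-2R}$. There are at most $2^R$ sets $S$, so a suitable $E_m$ exists.

(b) *Choice of $p$.* For large $m$ we have $2^{L_m}\le2^{M_m^\beta}$. For those $m$, let $T_{M_m}$ be the set of strings exceptional for $S_m$, and let all other $T_n$ be empty. Since $Y$ is not $\beta$-small, there is $p\in Y$ such that $p|M_m$ is not exceptional for $S_m$ when $m$ is large.

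(c) *Choice of $q$.* With $p$ fixed and $m$ large, the set

$$T'_{2^m}=\{q'\mid\Gamma_m(p|M_m,q')\in S_m\}$$

has fewer than $M_m+2\le2^{(2^m)^\beta}$ elements. Using the hypothesis on $Y$ again, we find $q\in Y$ with $q|2^m\notin T'_{2^m}$ for all large $m$. $\square$

We will also use concentration of measure. If $A$ occupies a proportion at least $\alpha>0$ of $\{0,1\}^n$, then for $t>0$

$$2^{-n}\,|\{\tau\mid\operatorname{ham}(\tau,A)>t\}|\le\alpha^{-1}e^{-t^2/n}.\tag{2}$$

This follows by applying the bounded differences inequality [7] to both tails of $\operatorname{ham}(\cdot,A)$.

Its use below adapts an idea of Greenberg, Miller, Shen and Westrick [6]. They proved that a sequence has effective dimension one if and only if it differs from a Martin-Löf random sequence on a set of density zero.

**Theorem 6.** *For an infinite cardinal $\theta$, the following are equivalent:*

- *(i) Some $Y\subset2^{\mathbf N}$ with $|Y|\le\theta$ is not $\beta$-small, for some $\beta\in(0,1)$;*
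- *(ii) Some $D\subset2^{\mathbf N}$ with $|D|\le\theta$ has a $\Delta$-closure of outer measure one;*
- *(iii) Some subset of $2^{\mathbf N}$ of cardinality at most $\theta$ has Hausdorff dimension one;*
- *(iv) $\theta\ge\operatorname{non}(\mathrm{HDZ})$.*

*Proof.* The implications (iii)$\Rightarrow$(iv)$\Rightarrow$(i) are immediate.

(i)$\Rightarrow$(ii). Let $D$ consist of the sequences which differ in finitely many places from an element of $\Gamma(Y\times Y)$. Then $|D|\le\theta$. It is enough to prove that the $\Delta$-closure of $D$ meets each compact set $K$ with $\delta=\lambda(K)>0$.

Call a string $\sigma$ of length $L_m$ *heavy* if the conditional probability of $K$, given the cylinder of $\sigma$, is at least $\delta2^{-m}$. The empty string is heavy. If $\sigma$ is heavy and has length $L_{m-1}$, let $A_\sigma$ be the set of $\tau\in\{0,1\}^{4^m}$ for which $\sigma\tau$ is heavy. Its proportion $\alpha$ satisfies $\delta2^{-(m-1)}\le\alpha+\delta2^{-m}$, whence $\alpha\ge\delta2^{-m}$.

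To each sequence $y$, with blocks $y_1,y_2,\dots$, we associate a sequence $z$ as follows. Its block $z_m$ is the lexicographically first point of $A_{z_1\dots z_{m-1}}$ at least Hamming distance from $y_m$. Every $z|L_m$ is heavy and $K$ is closed, so $z\in K$. Moreover, $z|L_m$ depends only on $y|L_m$. Hence we can define

$$S_m=\{y|L_m\mid\operatorname{ham}(y_m,z_m)>3^m\}.$$

By (2), the proportion of extensions of any string of length $L_{m-1}$ which lie in $S_m$ is at most

$$\delta^{-1}2^m\exp(-(9/4)^m).$$

Thus $S_m$ is thin for large $m$.

Lemma 5 gives $y\in\Gamma(Y\times Y)$ such that $\operatorname{ham}(y_m,z_m)\le3^m$ for all large $m$. As the blocks have lengths $4^m$, it follows that $\operatorname{ham}(y|n,z|n)=o(n)$. Let $y^{(k)}\in D$ agree with $z$ in the first $k$ places and with $y$ afterwards. Then

$$\Delta(y^{(k)},z)\le\sup_{n>k}n^{-1}\operatorname{ham}(y|n,z|n)\to0.$$

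So the point $z\in K$ is in the $\Delta$-closure of $D$.

(ii)$\Rightarrow$(iii). Assume that the dimension of $D$ is less than some $s<1$. Choose $\varepsilon\in(0,1/2)$ whose binary entropy is at most $1-s$. A Hamming ball of radius $\varepsilon n$ in $\{0,1\}^n$ then has proportion at most $2^{-sn}$.

Cover $D$ by the cylinders of non-empty strings $\sigma_i$, of lengths $n_i$, with $\sum_i2^{-sn_i}<1/2$. Each $z$ in the $\Delta$-closure of $D$ satisfies $\operatorname{ham}(z|n_i,\sigma_i)\le\varepsilon n_i$ for some $i$. The closure therefore has outer measure less than $1/2$, a contradiction. $\square$

*Remark 1.* Let $0<s<1$. A set of dimension one is non-null for the $s$-dimensional Hausdorff measure, and such a non-null set has positive dimension. By Theorem 6, the least cardinality of a non-null set is $\operatorname{non}(\mathrm{HDZ})$, whatever $s$ is.

## 5 The space of convex subdifferentials

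For subdifferentials of functions on the plane we take $\mathcal X=[-1,1]^2$. The idea of storing a sequence in the gradients at points which accumulate somewhere comes from [12]. We need a version preserving distances exactly.

**Lemma 7.** *For each $R>0$, there is an affine mapping $b\mapsto G_b$ from $[-R,R]^{\mathbf N}$ to the convex functions on $\mathbf R^2$ which are $C^\infty$ off the origin, such that*

$$H(\partial G_b,\partial G_{b'})=\|b-b'\|.$$

*If $b:\Omega\to[-R,R]^{\mathbf N}$ is measurable, then $\partial G_b$ is a bounded random u.s.c. multifunction. Moreover $EG_b=G_{Eb}$ and $E\,\partial G_b(x)=\partial G_{Eb}(x)$, where $Eb$ is taken coordinatewise.*

*Proof.* The function $g(x)=(x_1^4+x_2^2)^{1/2}$ is convex, and smooth off the origin. With $A_jx=(2^jx_1,4^jx_2)$, it satisfies $g=4^{-j}g\circ A_j$. Its Hessian at $(1,0)$ is $\operatorname{diag}(2,1)$. So there is a closed disc $U$, centred at $(1,0)$ and of radius at most $1/4$, on which the Hessian dominates $I/2$.

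The sets $U_j=A_j^{-1}U$, $j\ge1$, are disjoint, lie in $\mathcal X$, and accumulate only at the origin. Take a non-zero smooth function $\psi$ supported in the interior of $U$, and put $\psi_j=c_j4^{-j}\psi\circ A_j$, with $c_j>0$ chosen so that $\max|\nabla\psi_j|=1$. Since

$$\nabla\psi_j=c_j\,(2^{-j}\partial_1\psi,\ \partial_2\psi)\circ A_j,$$

we have $c_j\le1/\max|\partial_2\psi|$. Define

$$G_b=\Lambda g+\sum_jb_j\psi_j.$$

On $U_j$ this equals $4^{-j}(\Lambda g+b_jc_j\psi)\circ A_j$. For a large $\Lambda$, depending only on $R$, the Hessian of $G_b$ is therefore positive semidefinite off the origin. Also $G_b(x)-\Lambda g(x)=O(|x|^2)$, so $G_b$ is continuous. Being convex on every line which misses the origin, it is convex.

The same estimate shows that $\partial G_b(0)=\Lambda\,\partial g(0)$ for all $b$. Off the origin,

$$\nabla G_b-\nabla G_{b'}=\sum_j(b_j-b'_j)\nabla\psi_j,$$

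and the summands have disjoint supports. This gives the isometry, the boundedness and the formulas for expectations.

Finally, $b\mapsto G_b$ is continuous from the product topology to uniform convergence. Hence $\{(b,x,v)\mid x\in\mathcal X,\ v\in\partial G_b(x)\}$ is compact, and the graph of $\partial G_b$ is measurable. $\square$

For a random function $\omega\mapsto F_\omega$ and points $\omega_1,\dots,\omega_n\in\Omega$, write $f=EF$ and $\hat f_n=n^{-1}\sum_iF_{\omega_i}$. If $F=G_b$ and $X=\partial F$, then $\partial f=\mathcal E$ and $\partial\hat f_n=S_n$, so the error in (1) is $H(\partial\hat f_n,\partial f)$.

The next lemma uses the classical device of testing an empirical measure against the distance to the sample.

**Lemma 8.** *Let $a:\Omega\to\ell^\infty$ be bounded and measurable. There is a bounded measurable $b:\Omega\to\ell^\infty$ such that $F_\omega=G_{b(\omega)}$ satisfies*

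$$H(\partial F_\omega,\partial F_{\omega'})=\|a(\omega)-a(\omega')\|\quad\text{for all }\omega,\omega',$$

*and, for all $n$ and all $\omega_1,\dots,\omega_n$,*

$$H(\partial\hat f_n,\partial f)\ge\int\min_{i\le n}\|a(\omega)-a(\omega_i)\|\,dP(\omega).\tag{3}$$

*Proof.* Let $\|a\|\le R$. As the coordinates of $b$, take the countably many functions

$$b_{m,A}(\omega)=\min_{y\in A}\|a(\omega)-y\|_m,$$

where $m\ge1$ and $A$ is a non-empty finite set of rational points of $[-R,R]^m$. They are bounded by $2R$ and are $1$-Lipschitz in $a(\omega)$. Taking for $A$ a single point close to the first $m$ coordinates of $a(\omega')$, we see that $\|b(\omega)-b(\omega')\|=\|a(\omega)-a(\omega')\|$.

By Lemma 7, the left-hand side of (3) is $\|Eb-n^{-1}\sum_ib(\omega_i)\|$. Given $m$ and $\eta>0$, let $A$ consist of $\eta$-approximations to the first $m$ coordinates of $a(\omega_1),\dots,a(\omega_n)$. Then $b_{m,A}(\omega_i)\le\eta$ for each $i$, whereas

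$$Eb_{m,A}\ge\int\min_i\|a(\omega)-a(\omega_i)\|_m\,dP(\omega)-\eta.$$

Let $\eta\to0$ and then $m\to\infty$. $\square$

These functions are convex, hence regular, and equi-Lipschitz near $\mathcal X$. Coding $b$ by a real random variable $\xi$ puts them in the form $F(x,\xi)$ of [11, Theorem 5], with its hypotheses (i) and (ii) satisfied.

## 6 Laws of large numbers

We show first that, for bounded multifunctions, no condition on the distances $H(X(\omega),X(\omega'))$ can guarantee the law unless it implies essential separability.

**Theorem 9.** *Let $X$ be a bounded random u.s.c. multifunction with $\chi(X)>\aleph_0$. There are $c>0$ and a random convex function $F$ on $\mathbf R^2$, defined on the same probability space and $C^\infty$ off the origin, such that $\partial F$ is bounded on $[-1,1]^2$,*

$$H(\partial F_\omega,\partial F_{\omega'})=H(X(\omega),X(\omega'))\quad\text{for all }\omega,\omega',$$

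*and $H(\partial\hat f_n,\partial f)\ge c$ for every $n$ and every sample $\omega_1,\dots,\omega_n$.*

*Proof.* Apply Lemma 8 to $a=JX$. With $r$ and $C$ from Lemma 4, the integrand in (3) exceeds $r$ almost everywhere on $C$. Take $c=rP(C)$. $\square$

So a bound on $\chi(X)$ can yield the law only by forcing separability. Some uncountable bounds may do so.

**Theorem 10.** *Let $X$ be a random u.s.c. multifunction with $\chi(X)<\operatorname{non}(\mathcal{SN})$. Then $\chi(X)=\aleph_0$. Consequently, if $X$ is integrably bounded, (1) holds for pairwise independent copies of $X$.*

*Proof.* Put $a=JX$ and suppose that $\chi(a)>\aleph_0$. Take $r$ and $C$ from Lemma 4, and a cube $Q=[-R,R]^{\mathbf N}$ containing $a(C)$. We claim that the decreasing sequence

$$\delta_m=\sup_{y\in Q}P(C\cap\{\|a-y\|_m\le r/2\})$$

tends to $0$. Otherwise there are $\delta>0$ and points $y^m\in Q$ for which these probabilities exceed $\delta$. A subsequence converges coordinatewise to some $y\in Q$. Then $P(C\cap\{\|a-y\|_l\le r\})\ge\delta$ for every $l$. Letting $l\to\infty$ contradicts Lemma 4.

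The rest follows the classical proof that strong measure zero sets are universally null. Choose a null set $N$ and a dense subset $D$ of $a(C\setminus N)$ with $|D|<\operatorname{non}(\mathcal{SN})$. Let $\pi$ be a continuous map of the ternary Cantor set onto $Q$, with its product topology. Choosing one preimage of each point, write $D=\pi(D')$ with $|D'|=|D|$. Then $D'$ has strong measure zero.

Choose $m_k$ with $\delta_{m_k}\le2^{-k-1}P(C)$. By uniform continuity, there are $\varepsilon_k>0$ such that

$$|s-t|\le\varepsilon_k\implies\|\pi(s)-\pi(t)\|_{m_k}\le r/4.$$

Cover $D'$ by intervals $I_k$ of lengths $\varepsilon_k$, and pick $y_k\in\pi(I_k\cap D')$ whenever that set is non-empty. For each $\omega\in C\setminus N$, the point $a(\omega)$ is within $r/4$ of a point of $D$. Hence $\|a(\omega)-y_k\|_{m_k}\le r/2$ for some $k$. This gives

$$P(C)\le\sum_{k\ge1}\delta_{m_k}\le P(C)/2,$$

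which is absurd. The last assertion follows from Theorem 2. $\square$

That proof needs strong measure zero because it has no control on the speed at which $\delta_m$ decreases. With polynomial control of the entropy, the exact threshold can be found.

Call $X$ *polynomially non-separable* if there are $r>0$, $\alpha\in(0,1)$, an event $C$ with $P(C)>0$, and pseudometrics $\rho_m$ on $\Omega$ with measurable balls and

$$\rho_m(\omega,\omega')\le H(X(\omega),X(\omega')),$$

such that, for all large $m$:

- (P1) $C$ is covered by at most $2^{m^{1/\alpha}}$ closed $\rho_m$-balls of radius $r$;
- (P2) Each closed $\rho_m$-ball of radius $2r$ meets $C$ in probability at most $2^{-m^\alpha}$.

The subdifferential of $\max\{x-\xi,0\}$, with $\xi$ uniform on $[0,1]$, has this property, and so does the example in [12, Theorem 1]. In both cases, let $\rho_m$ be $0$ or $1$ according as the first $m$ binary digits of $\xi$ agree or not.

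**Theorem 11.** *(a) Every polynomially non-separable random u.s.c. multifunction has $\chi(X)\ge\operatorname{non}(\mathrm{HDZ})$.*

*(b) On some probability space there is a random convex function $F$ on $\mathbf R^2$, $C^\infty$ off the origin, with the following properties. On $[-1,1]^2$, the multifunction $\partial F$ is bounded and polynomially non-separable, its range has diameter $1$, and*

$$\chi(\partial F)=\operatorname{non}(\mathrm{HDZ}).$$

*For every $n$ and every sample,*

$$\sup_{x\in[-1,1]^2}d_H(\partial\hat f_n(x),\partial f(x))=1.$$

*Proof.* (a) Suppose that $\chi(X)<\operatorname{non}(\mathrm{HDZ})$. Choose a null set $N$ and $D\subset C\setminus N$, with $|D|\le\chi(X)$, such that $X(D)$ is dense in $X(C\setminus N)$.

Let (P1) and (P2) hold for $m\ge m_0$. Label the balls in (P1) with distinct binary words of length $\lceil m^{1/\alpha}\rceil$. For $\omega\in D$ and each $m\ge m_0$, select a ball containing $\omega$, and concatenate the labels into a sequence $w(\omega)\in2^{\mathbf N}$.

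Let $\ell_m$ be the position where the label for $m$ ends. There is $A>1$ with $\ell_{m+1}\le m^A$ for large $m$. Put $\beta=\alpha/(2A)$. By Theorem 6, $w(D)$ is $\beta$-small; let the sets $T_n$ witness this.

Let $\mathcal G_m$ consist of those balls in (P1), for the index $m$, whose label occurs in the corresponding position of a string in some $T_n$ with $\ell_m\le n<\ell_{m+1}$. For large $m$,

$$|\mathcal G_m|\le m^A\,2^{m^{\alpha/2}}.$$

Each point of $D$ lies in a ball of $\mathcal G_m$ for infinitely many $m$. Each $\omega\in C\setminus N$ has some $\omega'\in D$ with $\rho_m(\omega,\omega')\le r$ for all $m$. So, for infinitely many $m$, it lies in the union $B_m$ of the balls of $\mathcal G_m$ with their radius doubled. But (P2) gives

$$P(C\cap B_m)\le m^A\,2^{m^{\alpha/2}-m^\alpha}$$

for large $m$, and this is summable. The Borel–Cantelli lemma yields $P(C)=0$, a contradiction.

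(b) By Theorem 6, there is $D\subset2^{\mathbf N}$, with $|D|\le\operatorname{non}(\mathrm{HDZ})$, whose $\Delta$-closure $\Omega$ has outer measure one. Thus $P(B\cap\Omega)=\lambda(B)$, for Borel sets $B$, defines a probability on $\Omega$.

For each non-empty binary string $\sigma$, of length $m$, set

$$a_\sigma(\omega)=\min\{1,\ 2m^{-1}\operatorname{ham}(\omega|m,\sigma)\}.$$

These are the coordinates of a bounded measurable $a:\Omega\to\ell^\infty$. The triangle inequality, together with the choice $\sigma=\omega'|m$, shows that

$$\|a(\omega)-a(\omega')\|=\min\{1,\ 2\Delta(\omega,\omega')\}.$$

Let $F$ be given by Lemma 8. The range of $\partial F$ has diameter at most $1$, and $\chi(\partial F)\le\operatorname{non}(\mathrm{HDZ})$.

For each fixed $\omega'$, almost every $\omega$ differs from $\omega'$ on a set of density $1/2$. Hence the integrand in (3) is $1$ almost everywhere, and both the diameter and the error are at least $1$. The error $\|Eb-n^{-1}\sum_ib(\omega_i)\|$ cannot exceed the diameter, so both equal $1$.

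Finally, take $C=\Omega$, $r=1/4$, $\alpha=1/2$ and

$$\rho_m(\omega,\omega')=\min\{1,\ 2m^{-1}\operatorname{ham}(\omega|m,\omega'|m)\}.$$

Then $2^m$ balls of radius $r$ cover $\Omega$. By Hoeffding's inequality, a ball of radius $1/2$ has probability at most $e^{-m/8}$. So $\partial F$ is polynomially non-separable, and (a) shows that $\chi(\partial F)=\operatorname{non}(\mathrm{HDZ})$. $\square$

Recall that $\mathfrak l$ is the least value of $\chi(X)$ among the integrably bounded random u.s.c. multifunctions for which (1) fails along some pairwise independent sequence of copies.

**Corollary 12.** *We have*

$$\operatorname{non}(\mathcal{SN})\le\mathfrak l\le\operatorname{non}(\mathrm{HDZ}).$$

*The value of $\mathfrak l$ is unchanged if only independent samples of subdifferentials of convex functions on the plane are allowed. If ZFC is consistent, it does not decide whether Theorem 2 remains true with $\chi(X)\le\aleph_1$ in place of $\chi(X)=\aleph_0$. Each of $\operatorname{cov}(\mathcal M)<\mathfrak l$ and $\mathfrak l<\operatorname{non}(\mathcal N)$ is then consistent.*

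*Proof.* The inequalities are Theorems 10 and 11(b), with samples taken on a product space.

If $X$ violates (1), then $\chi(X)>\aleph_0$. This remains true after conditioning on $\{H(X,0)\le R\}$ for a large $R$, and conditioning does not increase $\chi$. Theorem 9 then gives a convex counterexample of character at most $\chi(X)$.

In the models of Theorem 1(a) and (b) we have $\mathfrak l>\aleph_1$, and in the second of them $\mathfrak l>\operatorname{cov}(\mathcal M)$. In the model of Theorem 1(c), $\mathfrak l=\aleph_1<\operatorname{non}(\mathcal N)$. $\square$

*Remark 2.* Unless $\operatorname{non}(\mathrm{HDZ})=\mathfrak c$, the probability space in Theorem 11(b) cannot be standard. Indeed, suppose that $\Omega$ is standard and $\chi(X)>\aleph_0$. Take $C$ and $r$ from Lemma 4, and any null set $N$. By Fubini's theorem, the pairs in $(C\setminus N)^2$ whose images are within distance $r$ form a null set. Mycielski's theorem [8] provides continuum many points no two of which form such a pair. As $|\mathcal U|=\mathfrak c$, we get $\chi(X)=\mathfrak c$.

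*Remark 3.* Restricting an example such as [12, Theorem 1] to a small set of outer measure one cannot give Theorem 11(b). There, distinct values of $\xi$ give subdifferentials at distance at least $1$. On any probability space the character is then the cardinality of a non-null set of reals, so it is at least $\operatorname{non}(\mathcal N)$. In the Mathias model, all sets of cardinality $\aleph_1$ are null and yet our example has character $\aleph_1$.

*Remark 4.* The proof of Theorem 10 applies to any measurable mapping into $\ell^\infty$. The value at a base point and the difference quotients over a countable dense set embed a space of Lipschitz functions isometrically into $\ell^\infty$. So separability can be relaxed to character less than $\operatorname{non}(\mathcal{SN})$ in [13, Assumption 3.3] as well.

## References

[1] T. Bartoszyński, H. Judah (1995). *Set theory: on the structure of the real line*. A K Peters, Wellesley.

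[2] B. Chor, O. Goldreich (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* **17**, 230–261.

[3] M. Goldstern, H. Judah, S. Shelah (1993). Strong measure zero sets without Cohen reals. *J. Symbolic Logic* **58**, 1323–1341.

[4] J. Goodman, X. Li, D. Zuckerman (2024). Improved condensers for Chor–Goldreich sources. In *Proc. 65th IEEE Symposium on Foundations of Computer Science*.

[5] T. Goto (2021). Cardinal invariants associated with Hausdorff measures. arXiv:2112.07952.

[6] N. Greenberg, J. S. Miller, A. Shen, L. B. Westrick (2018). Dimension 1 sequences are close to randoms. *Theoret. Comput. Sci.* **705**, 99–112.

[7] C. McDiarmid (1989). On the method of bounded differences. In *Surveys in combinatorics, 1989*, 148–188. Cambridge University Press, Cambridge.

[8] J. Mycielski (1967). Algebraic independence and measure. *Fund. Math.* **61**, 165–169.

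[9] A. Shapiro, H. Xu (2007). Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* **325**, 1390–1399.

[10] S. Shelah, J. Steprāns (2005). Comparing the uniformity invariants of null sets for different measures. *Adv. Math.* **192**, 403–426.

[11] P. Terán (2008). On a uniform law of large numbers for random sets and subdifferentials of random functions. *Statist. Probab. Lett.* **78**, 42–49.

[12] L. Tian, J. O. Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[13] L. Tian, J. O. Royset (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.

[14] M. Zimand (2010). Two sources are better than one for increasing the Kolmogorov complexity of infinite sequences. *Theory Comput. Syst.* **46**, 707–722.
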